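\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{The Value of an Observation in Social Learning\\ with Endogenous Network Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I study Song's model of sequential social learning, in which agent $n$ may pay a cost to observe up to $K(n)$ predecessors of her choice, and some private signals are too strong for observation to be worth its cost. I determine the exponential rate, per observation, at which accuracy approaches its upper bound. The result requires a mild smoothness condition on signals, and capacities that grow gradually, at least as a power of $n$ but sublinearly. The best rate that holds for all late agents is then the same in every equilibrium. With symmetric signals it is the Kullback--Leibler divergence $D(\min\{\alpha,\frac12\}\|\beta)$, where $\alpha$ and $\beta$ are the probabilities of a strong correct and a strong incorrect signal. An explicit formula also holds without symmetry. A planner who designs the network and the decision rules, but lets agents follow strong signals, cannot guarantee a higher rate to all late agents. When $\alpha<\frac12$, the binding constraint is that society must be able to leave a wrong herd. If instead everyone can observe the whole history, the rate per observation is strictly lower.

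\medskip
\noindent\textbf{Keywords:} Social learning, Network formation, Herding, Costly observation, Speed of learning

\medskip
\noindent\textbf{JEL Classification:} C72, D83, D85
\end{abstract}

\section{Introduction}

How much is one observation worth? Consider a firm that must choose between two technologies and can commission a survey of the firms that chose before it. If the surveyed firms had decided independently, statistics would give the answer: the probability of a mistake falls exponentially in the size of the survey, at a rate called the Chernoff information. But many of those firms ran surveys of their own, and each picked the respondents it found most informative. Their choices are therefore correlated, through a network that nobody designed.

Song \cite{Song} introduced a model of this situation. Agents move in sequence and try to match a binary state. After seeing a private signal, agent $n$ may pay a cost $c$ to observe the actions of any $K(n)$ of her predecessors. An agent with a sufficiently strong signal never pays and is sometimes wrong, so accuracy has an upper bound $P^*(c)<1$. For symmetric signals, Song shows that accuracy converges to this bound, an outcome he calls \textit{maximal learning}, exactly when $K(n)\to\infty$. This does not say how much capacity is needed to come within a given distance of the bound, or whether self-interested agents use their capacity well. I address these two questions.

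Let $\Delta_n$ be the gap between $P^*(c)$ and the accuracy of agent $n$. I measure the value of an observation by the \textit{learning exponent}, the largest $E$ such that $\Delta_n\le e^{-(E-o(1))K(n)}$. Throughout, I assume that strong signals of both kinds exist, and that the private belief has a positive derivative at the two cutoffs which define them. To describe the answer, suppose that signals are symmetric. Let $\alpha$ be the probability of a strong signal that is correct and $\beta$ that of a strong signal that is wrong. For capacities that grow gradually, at least as a power of $n$ but sublinearly, the learning exponent in every equilibrium is
\begin{align*}
D\big(\min\{\alpha,\tfrac12\}\,\big\|\,\beta\big),
\end{align*}
where $D$ is the binary Kullback--Leibler divergence. Examples of such capacities are $\lfloor\sqrt n\rfloor$ and $\lfloor n/\log n\rfloor$.

The two cases in the formula come from two different obstacles. The first is sampling noise. In the limit a fraction $\beta$ of all actions are wrong, and a majority of $K$ such actions, if independent, is wrong with probability about $e^{-KD(1/2\|\beta)}$. The second is herding. If all agents without a strong signal herd on the wrong action, a fraction $\alpha$ of the population dissents. If they herd on the right action, a fraction $\beta$ dissents. To leave a wrong herd, agents must be willing to side with a minority of size $\alpha$. A sample from a right herd displays such a minority with probability about $e^{-KD(\alpha\|\beta)}$. When $\alpha<\frac12$, the second obstacle is the more serious one.

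Two theorems make this precise, and neither assumes symmetry. Theorem 1 shows that both obstacles apply to any network and any decision rules under which agents follow their strong signals. For the herding obstacle it requires capacity to be at least a power of $n$. Theorem 2 shows that with gradual, sublinear capacity, every equilibrium attains the resulting bound. Its proof does not describe the equilibrium network. It constructs one way of sampling that performs well whatever the correlation among earlier mistakes.

Several implications follow for these capacities. First, the endogenous network has the highest possible learning exponent, although agents ignore their effect on successors. Second, with symmetric signals, a planner who may sacrifice a vanishing fraction of agents can raise the exponent for the rest if and only if $\alpha<\frac12$. Third, a higher cost can make each observation more valuable. In Song's example the exponent is highest at $c=1-1/\sqrt2$, where $\alpha=\frac12$. Finally, sublinearity cannot be dropped: when $K(n)=n-1$, every equilibrium has a strictly smaller exponent.

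Section 2 discusses related work. Sections 3 and 4 set up the model and the learning exponent. Section 5 gives the upper bounds, and Section 6 the equilibrium result and its consequences. Section 7 treats constant and unrestricted capacity, and Section 8 concludes with the cases left open. Proofs are in the Appendix.

\section{Literature Review}

Sequential learning from actions goes back to Banerjee \cite{Banerjee}, Bikhchandani, Hirshleifer and Welch \cite{BHW} and Smith and S{\o}rensen \cite{SS}. Acemoglu et al.\ \cite{ADLO} allow a general exogenous network, and Kultti and Miettinen \cite{KM} make observation costly. The model used here, the notions of strong private beliefs and maximal learning, and the signal structure in Section 6.2 are all due to Song \cite{Song}. He mentions the effect of the cost on the speed of learning as a topic for future work. I know of no earlier result on the exponent per observation in his model.

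For agents who observe all their predecessors for free, the speed of learning is studied by Hann-Caruthers, Martynov and Tamuz \cite{HMT} and Rosenberg and Vieille \cite{RV}. Dasaratha and He \cite{DH} show how common sources slow down learning in exogenous networks with rich actions. Anti\'c and Pei \cite{AP} study the steady-state informativeness of herds when some agents are informed and everyone sees the last $m$ actions. In these papers agents do not choose whom to observe.

The closest work in method concerns a fixed group of long-lived agents who receive a new signal in every period. Harel et al.\ \cite{HMST} and Huang, Strack and Tamuz \cite{HST} bound the equilibrium speed of learning independently of the size of the group, and Liu \cite{Liu} obtains an exact equilibrium rate on the complete network. Like \cite{HST}, I define the rate by a lower limit. Brandl \cite{Brandl} bounds the rate of the slowest agent by a Kullback--Leibler divergence for arbitrary strategies, by showing that faster learning would make a wrong herd permanent. The herding bound in Theorem 1 rests on the same idea. The additional difficulty here is that the bound must count only the $K(n)$ actions that an agent sees, although these actions depend on many more signals and the samples of different agents overlap arbitrarily.

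Brandl also approaches his bound, with non-equilibrium strategies that follow decisive evidence and otherwise follow the recent majority. The rule in the proof of Theorem 2 likewise falls back on recent actions. It cannot rely on independent private evidence, however, and it has to work against the unknown strategies of an arbitrary equilibrium. Comparing an agent with the predecessors she could imitate is the improvement principle of Banerjee and Fudenberg \cite{BF} and Acemoglu et al.\ \cite{ADLO}. The idea of isolating some agents for the benefit of the others, used in Section 6.3, appears in Sgroi \cite{Sgroi}.

\section{Model}

\subsection{Private Signal Structure}

The state $\theta\in\{0,1\}$ takes each value with probability $\frac12$. Given $\theta$, agents $n=1,2,\dots$ receive i.i.d.\ signals $s_n\in(-1,1)$ with distribution $F_\theta$ and a positive, continuous density $f_\theta$. The private belief is $q(s)=f_1(s)/(f_0(s)+f_1(s))$, and the cost of observation is $c\in(0,\frac12)$. The following assumptions are maintained in all results.
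\begin{enumerate}
\item The function $q$ is strictly increasing.
\item Private beliefs are strong: there are $s_*,s^*\in(-1,1)$ with $q(s_*)=c$ and $q(s^*)=1-c$.
\item The function $q$ has a positive derivative at $s_*$ and at $s^*$.
\end{enumerate}
The first two are Song's. The third prevents too much probability from accumulating on agents who are almost indifferent about paying the cost.

Call a signal \textit{high} if $s>s^*$, \textit{low} if $s<s_*$, and \textit{moderate} otherwise. High and low signals are \textit{strong}. In state $\theta$, let $\alpha_\theta$ be the probability of a strong correct signal, $\beta_\theta$ that of a strong incorrect signal, and $\gamma_\theta=1-\alpha_\theta-\beta_\theta$ that of a moderate signal:
\begin{align*}
\alpha_0=F_0(s_*),\quad \beta_0=1-F_0(s^*),\quad \alpha_1=1-F_1(s^*),\quad \beta_1=F_1(s_*).
\end{align*}
All six numbers are positive. Moreover $\alpha_1>\beta_0$ and $\alpha_0>\beta_1$, because $f_1>f_0$ on high signals and $f_0>f_1$ on low signals.

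\subsection{The Sequential Decision Process}

Agent $n$ has a capacity $K(n)\in\{0,\dots,n-1\}$. Having seen $s_n$, she either observes nobody, or pays $c$ and selects a nonempty neighborhood of at most $K(n)$ predecessors. She sees their actions simultaneously, but not their signals or neighborhoods. She then takes an action $a_n\in\{0,1\}$, which yields $1$ if $a_n=\theta$ and $0$ otherwise. Let $O_n$ be the event that she observes.

I allow mixed strategies. The \textit{type} $\omega_n$ consists of $s_n$ and an independent randomization device, and has law $\mu_\theta$ in state $\theta$. A strategy measurably assigns to each type a neighborhood and a rule that maps the observed actions to an action. Under a given profile, the actions are thus functions of the types. I write $\PP$ for the resulting probability and $\PP_\theta$ for the probability conditional on $\theta$.

\begin{defn}
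A capacity structure is \textbf{gradual} if $K$ is nondecreasing, $K(n)\to\infty$, $K(n)/n\to0$, and for every $\epsilon>0$ there is $\eta>0$ such that $K(m)\ge(1-\epsilon)K(n)$ whenever $n$ is large and $m\ge(1-\eta)n$. It is \textbf{polynomially large} if, for some $\kappa>0$, $K(n)\ge n^\kappa$ for all large $n$.
\end{defn}

\section{Equilibrium and Learning}

\subsection{Equilibria and Admissible Profiles}

A profile is an \textit{equilibrium} if every type of every agent maximizes her expected payoff, net of the cost, given the strategies of her predecessors. Each type has finitely many options, so equilibria exist by induction on $n$. I place no symmetry restriction on them.

\begin{defn}
A profile is \textbf{admissible} if every agent takes action $1$ after a high signal and action $0$ after a low signal.
\end{defn}

Following a strong signal yields more than $1-c$, whereas observing yields at most $1-c$. Hence every equilibrium is admissible. So is any profile imposed by a planner who must leave each type at least as well off as if she acted alone.

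\subsection{Learning}

Song's upper bound on accuracy is $P^*(c)=1-\frac12(\beta_0+\beta_1)$. In an admissible profile, the \textit{shortfall} of agent $n$ is
\begin{align*}
\Delta_n=P^*(c)-\PP(a_n=\theta)=\PP(s_n\text{ is moderate and }a_n\ne\theta).
\end{align*}

\begin{defn}
Let $e_n=-(\log\Delta_n)/K(n)$. The \textbf{learning exponent} of an admissible profile is $\liminf_{n\to\infty}e_n$.
\end{defn}

Let $D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. For $0<x<y<1$ there is a unique $t\in(x,y)$ with $D(t\|x)=D(t\|y)$, and this common value is the Chernoff information $C(x,y)$ \cite{Chernoff}. Define
\begin{align*}
C^*=C(\beta_0,1-\beta_1),\qquad E^*=\min\big\{C^*,\ D(\alpha_1\|\beta_0),\ D(\alpha_0\|\beta_1)\big\},
\end{align*}
and let $t^*$ be the point with $D(t^*\|\beta_0)=D(t^*\|1-\beta_1)=C^*$. Under maximal learning, a late agent takes action $1$ with probability close to $\beta_0$ in state $0$ and close to $1-\beta_1$ in state $1$. So $C^*$ is what an observation would be worth if these actions were conditionally independent.

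\subsection{Individual Behavior}

A \textit{test} for agent $n$ is a possibly randomized procedure that looks at no more than $K(n)$ earlier actions and guesses the state, without using $s_n$. Its \textit{risk} is
\begin{align*}
\gamma_0\,\PP_0(\text{guess }1)+\gamma_1\,\PP_1(\text{guess }0).
\end{align*}
Let $r_n\le1$ be the smallest risk of a test for agent $n$. The first lemma reduces the equilibrium analysis to this number.

\begin{lem}
There is $b\ge1$, depending only on the signal structure and $c$, such that in every equilibrium and for every $n$:
\begin{enumerate}
\item $\PP_0(O_n,\,a_n=1)+\PP_1(O_n,\,a_n=0)\le r_n$.
\item $\PP_\theta(s_n\text{ is moderate and $n$ does not observe})\le br_n$ for $\theta=0,1$.
\item $r_n/b\le\Delta_n\le br_n$.
\end{enumerate}
\end{lem}

The second lemma provides a starting point for the quantitative argument. For symmetric signals and symmetric equilibria, its first part is essentially Song's Theorem 2. I include a proof to keep the paper self-contained.

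\begin{lem}
If $K(n)\to\infty$, then $r_n\to0$ in every equilibrium. If $K(n)=\min\{k,n-1\}$, then in every equilibrium $r_n\le 2/(d\sqrt k)$ for all $n>k$, where $d=\min\{\alpha_1-\beta_0,\alpha_0-\beta_1\}$.
\end{lem}

\section{Learning in an Arbitrary Network}

I begin with the limits that apply regardless of incentives.

\begin{thm}
Consider any admissible profile.
\begin{itemize}
\item[(a)] Whenever $K(n)\ge1$, $\Delta_n\ge\exp\big(-C^*K(n)-b'\sqrt{K(n)}\big)$, where $b'$ depends only on the signal structure and $c$.
\item[(b)] If the capacity structure is polynomially large, then the learning exponent is at most $E^*$.
\end{itemize}
\end{thm}

Part (a) says that no pattern of correlation gives a better exponent than independence. Part (b) says that when $E^*<C^*$, the independent benchmark cannot be delivered to all late agents. Its proof rests on the following lemma. If agents leave a right herd too rarely, then they stay in the herd even when the signals start to come from the other state.

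\begin{lem}
Consider an admissible profile with $K(n)\ge n^\kappa$ for all large $n$. Suppose that, for some $\eta>0$ and all large $m$,
\begin{align*}
\PP_0(s_m\text{ is moderate and }a_m=1)\le e^{-(D(\alpha_1\|\beta_0)+4\eta)K(m)}.
\end{align*}
Let $L=\lfloor n^{\kappa/2}\rfloor$, and let $Q_n$ be the law of play when the first $L$ types are drawn from $\mu_0$ and all later types from $\mu_1$, independently. Then, with $Q_n$-probability tending to one, every agent in $(L,n]$ with a moderate signal takes action $0$.
\end{lem}

A single change of measure does not prove this. Changing the law of all $n$ signals costs a factor exponential in $n$, which is too much. Changing only the $K(m)$ signals in the neighborhood of agent $m$ is affordable, but it may cause earlier agents to leave the herd, and so alter what $m$ sees. The proof therefore treats all such partial changes at once, by induction on capacity. Earlier agents with capacity close to $K(m)$ are too reliable to be moved by $K(m)$ altered signals. Those with smaller capacity are covered by the induction hypothesis.

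\section{Learning in Equilibrium}

\subsection{The Exact Learning Exponent}

The main result is that self-interested observation attains the bound.

\begin{thm}
If the capacity structure is gradual, then the learning exponent of every equilibrium is at least $E^*$. Moreover, for a gradual capacity structure:
\begin{itemize}
\item[(a)] If it is also polynomially large, then the learning exponent of every equilibrium equals $E^*$, which is the maximum over all admissible profiles.
\item[(b)] If $E^*=C^*$, then $e_n$ converges to $E^*$ in every equilibrium.
\end{itemize}
\end{thm}

With symmetric signals, that is, $f_1(s)=f_0(-s)$, we have $\alpha_0=\alpha_1=\alpha$ and $\beta_0=\beta_1=\beta<\frac12$. Then $C^*=D(\frac12\|\beta)$. Since $D(\cdot\|\beta)$ is increasing above $\beta$, we obtain the formula in the Introduction.

\begin{cor}
With symmetric signals and a gradual, polynomially large capacity structure, every equilibrium has learning exponent $D(\min\{\alpha,\frac12\}\|\beta)$.
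\end{cor}

I now outline the proof. An agent does at least as well as any test available to her, so it suffices to exhibit a good test. Mistakes by agents who do not observe are independent, and in a large group their share is close to $\beta_\theta$. Mistakes by observers are rare, but may be arbitrarily correlated. The next lemma gives a randomized guess that filters out the first kind of mistake and strictly shrinks the second.

\begin{lem}
For every sufficiently small $\eta>0$ there are $\rho\in(0,1)$ and $\phi:[0,1]\to[0,1]$ with the following property. Write $\phi_0(x)=\phi(x)$ and $\phi_1(x)=1-\phi(1-x)$. Then, for $\theta=0,1$,
\begin{align*}
\gamma_\theta\,\phi_\theta(x)\le\rho\,(x-\beta_\theta-2\eta)^+\qquad\text{for all }x\in[0,1-\alpha_\theta+\eta].
\end{align*}
\end{lem}

Suppose an agent guesses $1$ with probability $\phi(x)$ when a share $x$ of her last few predecessors took action $1$. Then $\phi_\theta$ is her probability of error in state $\theta$, as a function of the share of wrong actions. The lemma lets her reduce the observers' error by the factor $\rho$, unless the signals of these few predecessors are atypical.

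Atypical signals in a small group have constant probability, so this guess must be a last resort. The test first spends almost all of its capacity on a random sample from a large pool of older agents. It stops if the sample clearly resembles a right herd. Otherwise it examines a sequence of more recent blocks, each half as long as the one before, and stops at the first that is clear. It uses $\phi$ only on the last block. The order matters: the signals in a block are independent of the event that the test reaches it. The resulting recursion drives $r_n$ down geometrically in $n$, until it meets the error probability of the large sample.

\begin{lem}
For every $E\in(0,E^*)$ there are $\epsilon>0$ and integers $A$ and $k_0$ such that the following holds for every capacity structure and every equilibrium. If $k\ge k_0$, $N>Ak$, and every agent $i\in[N-Ak,N]$ has $K(i)\ge k$ and $r_i\le\epsilon$, then $r_N\le e^{-Ek}$.
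\end{lem}

Only $O(k)$ agents are needed to exploit a capacity of $k$. This is why Theorem 2 covers capacities that grow almost linearly.

\subsection{An Example}

Let $f_0(s)=\frac{1-s}2$ and $f_1(s)=\frac{1+s}2$. Then $s^*=-s_*=1-2c$, $\alpha=c(2-c)$ and $\beta=c^2$. The share $\alpha$ reaches $\frac12$ at $\bar c=1-1/\sqrt2\approx0.293$, and
\begin{align*}
E^*=\begin{cases}
c(2-c)\log\dfrac{2-c}{c}+(1-c)^2\log\dfrac{1-c}{1+c},& c\le\bar c,\\[2ex]
-\log\big(2c\sqrt{1-c^2}\big),& c\ge\bar c.
\end{cases}
\end{align*}
The second expression equals $C^*$ for every $c$, and is decreasing in $c$. The first has derivative
\begin{align*}
\frac{2}{1+c}\Big[(1-c^2)\log\Big(1+\frac{2}{c(1-c)}\Big)-2\Big],
\end{align*}
which is positive for $c\le0.3$ because $0.91\log10.5>2$. So $E^*$ is uniquely maximized at $\bar c$, where it is about $0.58$.

At $c=0.1$ we have $E^*\approx0.40$ and $C^*\approx1.61$. A calculation that treats the observed actions as independent thus overstates the exponent by a factor of about four. As $c\to0$, $C^*$ tends to infinity while $E^*$ tends to zero. Cheap observation makes each action almost perfectly accurate in the limit, but it also removes the dissenters who reveal that a herd is wrong. This comparison concerns only the speed of approach to $P^*(c)=1-c^2$, which is itself higher when the cost is lower.

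\subsection{Welfare Analysis}

By Theorem 2(a), a planner cannot improve the exponent guaranteed to all late agents. She may do better if she is allowed to exempt a few of them. Say that a set of agents has \textit{density one} if its share among the first $n$ agents tends to one.

\begin{prop}
Let the capacity structure be gradual and polynomially large.
\begin{itemize}
\item[(a)] In every equilibrium, the lower limit of $e_n$ along any set of density one is $E^*$.
\item[(b)] There is an admissible profile in which $e_n\to C^*$ along a set of density one.
\end{itemize}
\end{prop}

The profile in (b) confines a vanishing fraction of the agents to many small, isolated groups, and lets everyone else observe one member of each group. By Theorem 1(a), no admissible profile does better than $C^*$. Hence such a sacrifice raises the exponent of the remaining agents if and only if $E^*<C^*$. With symmetric signals this is the condition $\alpha<\frac12$. When $\alpha\ge\frac12$, agents with strong correct signals already make up at least half of society, and isolated groups add nothing to the exponent.

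\section{Discussion}

\subsection{Constant Capacity}

Maximal learning fails when capacity is bounded. The preceding lemmas bound the size of the failure.

\begin{prop}
For every $E<E^*$ there are $A'$ and $k_0'$ such that, if $k\ge k_0'$ and $K(n)=\min\{k,n-1\}$, then in every equilibrium
\begin{align*}
e^{-C^*k-b'\sqrt k}\le\Delta_n\le e^{-Ek}\qquad\text{for all }n\ge A'k.
\end{align*}
\end{prop}

Thus, as $\delta\to0$, a constant capacity of $(1+o(1))\log(1/\delta)/E^*$ brings all but the first $O(\log(1/\delta))$ agents within $\delta$ of $P^*(c)$. When $E^*=C^*$, this capacity is also necessary to first order.

\subsection{Unrestricted Capacity}

The formula for the equilibrium exponent fails when everyone can observe the whole history.

\begin{prop}
If $K(n)=n-1$, then in every equilibrium
\begin{align*}
\limsup_{n\to\infty}e_n\le\min\{C(\beta_0,\alpha_1),\,C(\beta_1,\alpha_0)\}<E^*.
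\end{align*}
\end{prop}

When capacity is scarce, the agents in a sample can pass on information from outside it. With the whole history in view there is no outside, and during a herd an agent learns only from the dissenters. In the example with $c=0.1$, the bound in Proposition 3 is about $0.066$, against $E^*\approx0.40$. These are rates per observation, so the comparison does not say that restricting capacity raises accuracy.

\section{Conclusion}

For gradual and polynomially large capacities, the value of an observation in Song's model depends neither on the equilibrium nor on the particular path of capacity. It is determined by the four probabilities of strong signals, and no admissible design guarantees more to all late agents.

Three questions remain open. First, when $E^*<C^*$, I identify the lower limit of $e_n$ but do not show that $e_n$ converges. Second, when $E^*<C^*$ and capacity is gradual but not polynomially large, my results only place the equilibrium exponent in $[E^*,C^*]$. Third, I do not determine the exponent when capacity is a fixed fraction of $n$.

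\appendix
\section*{APPENDIX}

I use two standard inequalities \cite{Chernoff,Hoeffding}. By \textit{Hoeffding's inequality}, a sum of $j$ independent variables, each confined to an interval of length $w$, exceeds its mean by $x>0$ or more with probability at most $e^{-2x^2/(jw^2)}$. By \textit{Chernoff's bound}, the average of $j$ i.i.d.\ Bernoulli variables with mean at most $p$ is at least $t>p$ with probability at most $e^{-jD(t\|p)}$.

\begin{proof}[\textbf{Proof of Lemma 1}]
Fix a test with risk $r_n$, and let $\epsilon_\theta$ be its error probability in state $\theta$.

1: Every type who observes could use this test at no greater cost. Only moderate types observe, so $\PP_\theta(O_n)\le\gamma_\theta$. Integrating the optimality condition over the observing types gives
\begin{align*}
\PP_0(O_n,a_n=1)+\PP_1(O_n,a_n=0)\le\PP_0(O_n)\epsilon_0+\PP_1(O_n)\epsilon_1\le r_n.
\end{align*}

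2: Let $\gamma=\min\{\gamma_0,\gamma_1\}$. The test gives every type a payoff of at least $1-c-r_n/\gamma$. A type who does not observe therefore has $q(s)\ge1-c-r_n/\gamma$ or $q(s)\le c+r_n/\gamma$. By Assumptions 1 and 3, there is $b_1>0$ such that $1-c-q(s)\ge b_1(s^*-s)$ and $q(s)-c\ge b_1(s-s_*)$ on $[s_*,s^*]$. So a moderate signal at which she does not observe lies within $r_n/(\gamma b_1)$ of $s_*$ or $s^*$. The densities are bounded on $[s_*,s^*]$, and the claim follows.

3: The upper bound follows from parts 1 and 2, after enlarging $b$. For the lower bound, the neighborhood and rule of any given type constitute a test, say with error probabilities $\epsilon_0'$ and $\epsilon_1'$. If her signal $s$ is moderate, she errs with probability $(1-q(s))\epsilon_0'+q(s)\epsilon_1'\ge c(\epsilon_0'+\epsilon_1')\ge cr_n$. Hence $\Delta_n\ge\gamma cr_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma 2}]
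Let $H_n=(a_1,\dots,a_{n-1})$ and $\pi_n=\PP(\theta=1|H_n)$. The bounded martingale $\pi_n$ converges in $L^1$, and $M_n=\EE[\pi_n(1-\pi_n)]$ is nonincreasing. Guessing the more likely state from the first $K(n)$ actions shows that
\begin{align}\label{eq:first}
r_n\le2\,\EE\min\{\pi_{K(n)+1},1-\pi_{K(n)+1}\}\le4M_{K(n)+1}.
\end{align}

Let $\hat q_n=\PP(\theta=1|s_n,H_n)$ and $\hat a_n=1\{\hat q_n>\frac12\}$. Let $v_n(s)=\PP(\hat a_n=\theta|s_n=s)$, which is nondecreasing in $n$. An observer could select the first $K(n)$ agents, so she is correct with probability at least $v_{K(n)+1}(s_n)$. Therefore
\begin{align}\label{eq:regret}
\EE\big[1\{O_n,\,a_n\ne\hat a_n\}\,|2\hat q_n-1|\big]=\PP(O_n,\hat a_n=\theta)-\PP(O_n,a_n=\theta)\le\EE\big[v_n(s_n)-v_{K(n)+1}(s_n)\big].
\end{align}
The log-odds of $\hat q_n$ are the sum of those of $\pi_n$ and $q(s_n)$. Given $\theta$, these are independent, and the second has a fixed atomless law. Hence $\sup_n\PP(|2\hat q_n-1|\le x)\to0$ as $x\to0$. Write $\delta_n=\PP(O_n,a_n\ne\hat a_n)$. If $K(n)\to\infty$, the right side of \eqref{eq:regret} tends to zero by dominated convergence, so $\delta_n\to0$. For any $n$ with $K(n)=n-1$, the right side is zero, so $\delta_n=0$.

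Let $\tilde a_n$ equal $\hat a_n$ on $O_n$ and $a_n$ otherwise. Fix $H_n$. If $\pi_n\le\frac12$, the set of types with $\tilde a_n=1$ contains all high types, and $f_1\ge f_0$ on it. If $\pi_n>\frac12$, the set of types with $\tilde a_n=0$ contains all low types, and $f_0\ge f_1$ on it. In both cases $\PP_1(\tilde a_n=1|H_n)-\PP_0(\tilde a_n=1|H_n)\ge d$. Equivalently, $\EE[(\theta-\pi_n)\tilde a_n|H_n]\ge d\,\pi_n(1-\pi_n)$. Since $\EE[(\theta-\pi_n)a_n]=\EE[(\pi_{n+1}-\pi_n)a_n]$, we obtain
\begin{align}\label{eq:move}
dM_n\le\EE|\pi_{n+1}-\pi_n|+\delta_n.
\end{align}

If $K(n)\to\infty$, then $M_n\to0$ by \eqref{eq:move}, and $r_n\to0$ by \eqref{eq:first}. If $K(n)=\min\{k,n-1\}$, sum \eqref{eq:move} over $n\le k$. As $\sum_n\EE(\pi_{n+1}-\pi_n)^2\le\frac14$, the Cauchy--Schwarz inequality gives $kdM_{k+1}\le\frac12\sqrt k$. Now apply \eqref{eq:first}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma 3}]
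Write $D_0=D(\alpha_1\|\beta_0)$. Say that an agent \textit{defects} if her signal is moderate and she takes action $1$. Take $n$ so large that both hypotheses of the lemma hold for every agent after $L$. Let $T$ be the first agent in $(L,n]$ who defects, with $T=\infty$ if there is none.

Let $\nu$ be the law of a type whose density with respect to $\mu_0$ is $\alpha_1/\beta_0$ on high types and $(1-\alpha_1)/(1-\beta_0)$ on all others. A high signal has probability $\alpha_1$ under both $\nu$ and $\mu_1$. Let $\mathcal H$ be the set of product laws of $(\omega_1,\dots,\omega_n)$ whose first $L$ factors are $\mu_0$ and whose other factors belong to $\{\mu_0,\mu_1,\nu\}$. Note that $Q_n\in\mathcal H$. On moderate types, each of the three factors has density at most $1/c$ with respect to $\mu_0$.

Suppose that $Q'$ has at most $k$ factors equal to $\nu$ and all others equal to $\mu_0$. Under $Q'$, $\log(dQ'/d\PP_0)$ is a sum of at most $k$ bounded i.i.d.\ variables with mean $D_0$. By Hoeffding's inequality it exceeds $(D_0+\eta)k$ with probability at most $e^{-\delta k}$, where $\delta\in(0,\eta]$ does not depend on $k$ or $n$. So for every event $G$,
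\begin{align}\label{eq:change}
Q'(G)\le e^{(D_0+\eta)k}\,\PP_0(G)+e^{-\delta k}.
\end{align}

Let $\lambda=(D_0+2\eta)/(D_0+4\eta)<1$, and define
\begin{align*}
u_j=\max\big\{Q(T=m):\ Q\in\mathcal H,\ L<m\le n,\ K(m)<\lambda^{-j}L^\kappa\big\},
\end{align*}
with $\max\varnothing=0$. Then $u_0=0$. I claim that
\begin{align}\label{eq:scale}
u_{j+1}\le nu_j+\epsilon_n,\qquad\text{where }\epsilon_n=(c^{-1}+1+2n)\,e^{-\delta L^\kappa}.
\end{align}

Fix $Q\in\mathcal H$ and $m\in(L,n]$ with $k=K(m)<\lambda^{-j-1}L^\kappa$. Fix a moderate type $w$ of agent $m$, and let $B$ be the possibly empty neighborhood that it selects. Define $\bar a_i=a_i$ for $i\le L$ and $\bar a_i=1\{s_i\text{ is high}\}$ for $i>L$. Let $G_w$ be the event that the rule of type $w$, applied to $(\bar a_i)_{i\in B}$, gives action $1$. By admissibility, $\bar a_i=a_i$ for all $i<m$ on the event $\{T\ge m\}$. Both this event and $G_w$ depend only on the types before $m$. Hence
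\begin{align*}
Q(T=m\,|\,\omega_m=w)\le Q(G_w),\qquad \PP_0(G_w,\,T\ge m)\le\PP_0(a_m=1\,|\,\omega_m=w).
\end{align*}

Let $Q^w\in\mathcal H$ have factor $\nu$ at each $i\in B$ where the factor of $Q$ differs from $\mu_0$, and factor $\mu_0$ everywhere else. The event $G_w$ depends only on the first $L$ types and on which later members of $B$ have high signals. These have the same joint law under $Q$ and $Q^w$. Therefore
\begin{align*}
Q(G_w)=Q^w(G_w)\le Q^w(G_w,\,T\ge m)+\sum_{L<i<m}Q^w(T=i).
\end{align*}
Inequality \eqref{eq:change} applies to $Q^w$. It bounds the first term on the right by
\begin{align*}
e^{(D_0+\eta)k}\,\PP_0(a_m=1\,|\,\omega_m=w)+e^{-\delta k}.
\end{align*}
Consider next a term of the sum. If $K(i)\ge\lambda k$, then $\PP_0(T=i)\le e^{-(D_0+2\eta)k}$ by hypothesis, and \eqref{eq:change} gives $Q^w(T=i)\le2e^{-\delta k}$. If $K(i)<\lambda k$, then $K(i)<\lambda^{-j}L^\kappa$, so $Q^w(T=i)\le u_j$. Integrating over moderate types $w$ and using the density bound $1/c$, we get
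\begin{align*}
Q(T=m)\le c^{-1}e^{(D_0+\eta)k}\,\PP_0(m\text{ defects})+(1+2n)e^{-\delta k}+nu_j.
\end{align*}
The first term is at most $c^{-1}e^{-3\eta k}$, and $k\ge L^\kappa$. This proves \eqref{eq:scale}.

Let $J=\lceil\log n/\log(1/\lambda)\rceil$. Every $m\le n$ has $K(m)<n\le\lambda^{-J}L^\kappa$. Hence
\begin{align*}
Q_n(T\le n)\le nu_J\le Jn^{J+1}\epsilon_n=\exp\big(O(\log^2n)-\delta L^\kappa\big)\to0.
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 1}]
(a) Let $k=K(n)$ and fix a neighborhood $B$ with $|B|\le k$. Let $P_\theta$ be the law in state $\theta$ of the actions in $B$, listed in order of time. By admissibility, each of them equals $1$ with a conditional probability $p$, given the preceding ones, that lies in $[\beta_0,1-\alpha_0]$ in state $0$ and in $[\alpha_1,1-\beta_1]$ in state $1$. Both intervals lie in $[\beta_0,1-\beta_1]$. By convexity of $D(t^*\|\cdot)$, it follows that $D(t^*\|p)\le C^*$.

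Let $R$ be the law of $|B|$ independent Bernoulli$(t^*)$ variables. Under $R$, $\log(R(h)/P_\theta(h))$ is a sum of at most $k$ terms. Each has conditional mean at most $C^*$ given the preceding coordinates, and is bounded in absolute value by a constant $w$. Apply Chebyshev's inequality to the sum of the conditionally centered terms, whose variance is at most $kw^2$. It shows that $\log(R/P_\theta)$ exceeds $kC^*+2w\sqrt k$ with $R$-probability at most $\frac14$ for each $\theta$. Therefore
\begin{align*}
\sum_h\min\{P_0(h),P_1(h)\}\ge\tfrac12e^{-kC^*-2w\sqrt k}.
\end{align*}
A type with a moderate signal $s$ who selects $B$ errs with probability at least
\begin{align}\label{eq:min}
\sum_h\min\{(1-q(s))P_0(h),\,q(s)P_1(h)\}\ge c\sum_h\min\{P_0(h),P_1(h)\}.
\end{align}
Integrating over moderate types proves (a).

(b) By (a), the learning exponent is at most $C^*$. Suppose it exceeds $D(\alpha_1\|\beta_0)$. Since $\PP_0(s_m\text{ is moderate},\,a_m=1)\le2\Delta_m$, Lemma 3 applies for some $\eta>0$. So the event $G=\{s_n\text{ is moderate},\,a_n=0\}$ satisfies $Q_n(G)\ge\gamma_1-o(1)$.

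Given the first $L$ actions, subsequent types and actions have the same law under $Q_n$ and under $\PP_1$. By admissibility, every sequence of $L$ initial actions has $\PP_1$-probability at least $\min\{\alpha_1,\beta_1\}^L$. Consequently
\begin{align*}
2\Delta_n\ge\PP_1(G)\ge\min\{\alpha_1,\beta_1\}^L\,Q_n(G).
\end{align*}
Since $L/K(n)\to0$, this gives $e_n\to0$, a contradiction. Exchanging the roles of the two states gives the bound $D(\alpha_0\|\beta_1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma 4}]
Let $g_0(x)=(x-\beta_0-2\eta)^+/\gamma_0$ and $g_1(x)=(1-x-\beta_1-2\eta)^+/\gamma_1$. Removing the positive parts gives an affine lower bound on $g_0+g_1$. Its values at $x=\alpha_1-\eta$ and at $x=1-\alpha_0+\eta$ are
\begin{align*}
1-\frac\eta{\gamma_1}+\frac{\alpha_1-\beta_0-3\eta}{\gamma_0}\qquad\text{and}\qquad 1-\frac\eta{\gamma_0}+\frac{\alpha_0-\beta_1-3\eta}{\gamma_1}.
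\end{align*}
Both exceed $1$ for small $\eta$. So there is $\rho\in(0,1)$ with $g_0+g_1\ge1/\rho$ on the possibly empty interval $X=[\alpha_1-\eta,1-\alpha_0+\eta]$.

Set $\phi=0$ below $\alpha_1-\eta$, $\phi=g_0/(g_0+g_1)$ on $X$, and $\phi=1$ elsewhere. Then $\phi(x)\le\rho g_0(x)$ for $x\le1-\alpha_0+\eta$, and $1-\phi(x)\le\rho g_1(x)$ for $x\ge\alpha_1-\eta$. These are the two required inequalities.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma 5}]
\textit{Step 1: Constants.} Fix $E'\in(E,E^*)$. Choose $t_0$ slightly below $\min\{t^*,\alpha_1\}$ and $t_1$ slightly below $\min\{1-t^*,\alpha_0\}$. By the definition of $E^*$, this can be done so that $t_\theta>\beta_\theta$ and $D(t_\theta\|\beta_\theta)>E'$. Note that $t_0+t_1<1$. Choose $\eta\in(0,\frac12)$ so small that Lemma 4 provides $\rho$ and $\phi$, and so that for $\theta=0,1$,
\begin{align}\label{eq:eta}
\beta_\theta+3\eta<t_\theta<\alpha_{1-\theta}-2\eta,\qquad(1-\eta)\,D(t_\theta\|\beta_\theta+3\eta)\ge E'.
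\end{align}
Put $\epsilon=\eta/b$, $A_1=\lceil E'/(2\eta^2)\rceil$ and $A_2=4(A_1+1)/\eta$. Choose an integer $m$ so large that the numbers $p_j=2e^{-2\eta^2m2^j}$, $j\ge0$, are at most $\frac12$ and
\begin{align}\label{eq:m}
\frac{12}\eta\sum_{j\ge0}e^{-\eta^2m2^j}\le\frac{1-\rho}3.
\end{align}
Choose $\tau>0$ with $\tau A_2\le\eta^2$ and $\rho e^{\tau m}\le\rho+\frac{1-\rho}3$. Finally let $A=\lceil E'/\tau\rceil+A_1+1$. None of these constants depends on $k$, the capacity structure or the equilibrium.

\medskip
\textit{Step 2: The test.} Let $k\ge2m/\eta$ and $n_0=N-\lceil E'/\tau\rceil k$, and fix $n\in(n_0,N]$. Let $J\ge0$ be the largest integer with $m2^{J+1}\le\eta k$. Going backward from agent $n-1$, mark off consecutive blocks $I_0,I_1,\dots,I_{J+1}$, where $|I_j|=m2^j$ for $j\le J$ and $|I_{J+1}|=A_1k$. Call $I_{J+1}$ the \textit{pool}. All blocks lie in $[N-Ak,N]$. Since $k<4m2^J/\eta$, we have
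\begin{align}\label{eq:dist}
n-i\le A_2m2^j\qquad\text{for all }i\in I_{j+1},\ 0\le j\le J.
\end{align}
Let $k'=k-\sum_{j\le J}|I_j|$, so that $k'\ge(1-\eta)k\ge m2^J$. The test observes all of $I_0,\dots,I_J$, together with a \textit{sample} of $k'$ agents drawn uniformly, with replacement, from the pool. It thus observes at most $k\le K(n)$ agents, all selected in advance.

A list of actions \textit{points to} $\theta$ if the share of its entries that differ from $\theta$ is at most $t_\theta$. As $t_0+t_1<1$, no list points to both states. The test reads the sample and then $I_J,I_{J-1},\dots,I_1$, and follows the first of these lists that points to a state. If none does, it reads $I_0$ and guesses $1$ with probability $\phi(x)$, where $x$ is the share of action $1$ in $I_0$.

\medskip
\textit{Step 3: The risk of the test.} Let $z_j=\max_{i\in I_j}r_i$, $S=\sum_{j=0}^Jp_jz_{j+1}$ and $\xi=3e^{-E'k}$. Fix the state $\theta$. All probabilities in this step are conditional on it. Define
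\begin{align*}
V_i&=1\{s_i\text{ is strong and correct}\},\\
Y_i&=1\{i\text{ does not observe and }a_i\ne\theta\},\\
Z_i&=1\{i\text{ observes and }a_i\ne\theta\},
\end{align*}
and let $\bar V_j,\bar Y_j,\bar Z_j$ be their averages over $I_j$. Then $1\{a_i\ne\theta\}=Y_i+Z_i\le1-V_i$. The variables $V_i$ and $Y_i$ are functions of $\omega_i$ alone. The mean of $V_i$ is $\alpha_\theta$. By Lemma 1, the mean of $Y_i$ is at most $\beta_\theta+br_i\le\beta_\theta+\eta$, and the mean of $Z_i$ is at most $r_i$. Markov's inequality gives
\begin{align}\label{eq:markov}
\PP_\theta(\bar Z_j>\eta)\le z_j/\eta.
\end{align}

Call $I_j$ \textit{typical} if $\bar V_j\ge\alpha_\theta-\eta$ and $\bar Y_j\le\beta_\theta+2\eta$. This event depends only on the types in $I_j$. By Hoeffding's inequality, it fails with probability at most $p_j$ for $j\le J$, and at most $2e^{-E'k}$ for the pool. In a typical block, the share of wrong actions is at most
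\begin{align}\label{eq:share}
\min\{1-\alpha_\theta+\eta,\ \beta_\theta+2\eta+\bar Z_j\}.
\end{align}
By \eqref{eq:eta}, a typical block never points to $1-\theta$, and it points to $\theta$ if $\bar Z_j\le\eta$.

Consider the sample first. Given all the types, its entries are i.i.d. If the pool is typical and $\bar Z_{J+1}\le\eta$, then by Chernoff's bound and \eqref{eq:eta} the sample fails to point to $\theta$ with probability at most $e^{-E'k}$. If the pool is merely typical, its share of correct actions is at least $t_{1-\theta}+\eta$. By Hoeffding's inequality, the sample then points to $1-\theta$ with probability at most $e^{-2\eta^2k'}\le p_J$. Together with \eqref{eq:markov}, this gives
\begin{align}
\PP_\theta(\text{the sample does not point to }\theta)&\le\xi+z_{J+1}/\eta,\label{eq:s1}\\
\PP_\theta(\text{the sample points to }1-\theta)&\le\xi+p_Jz_{J+1}/\eta\le\xi+S/\eta.\label{eq:s2}
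\end{align}

For $0\le j\le J$, let $U_j$ be the event that the test reaches $I_j$. It is determined by the sampling draws and the types of agents who precede $I_j$, so it is independent of whether $I_j$ is typical. Hence the probability that the test reaches $I_j$ and that $I_j$ is atypical is at most $x_j=p_j\PP_\theta(U_j)$. For $j<J$, the test reaches $I_j$ only if it reaches an atypical $I_{j+1}$ or $\bar Z_{j+1}>\eta$. Using \eqref{eq:markov} and \eqref{eq:s1},
\begin{align*}
\PP_\theta(U_j)\le x_{j+1}+z_{j+1}/\eta\quad(j<J),\qquad\PP_\theta(U_J)\le\xi+z_{J+1}/\eta.
\end{align*}
Multiply by $p_j\le\frac12$ and sum over $j$. This gives $\sum_jx_j\le\frac12\sum_jx_j+\frac12\xi+S/\eta$, that is,
\begin{align}\label{eq:x}
\sum_{j=0}^Jx_j\le\xi+2S/\eta.
\end{align}

The test can err in three ways: the sample points to $1-\theta$; the test reaches an atypical block $I_j$ with $j\le J$; or $I_0$ is typical and the final random guess is wrong. By \eqref{eq:share} and Lemma 4, the third has probability at most $\rho\,\EE[\bar Z_0|\theta]/\gamma_\theta$. With \eqref{eq:s2} and \eqref{eq:x}, the error probability in state $\theta$ is at most
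\begin{align*}
2\xi+3S/\eta+\rho\,\EE[\bar Z_0|\theta]/\gamma_\theta.
\end{align*}
Multiply by $\gamma_\theta\le1$ and add over the two states. By part 1 of Lemma 1, the two conditional means of $\bar Z_0$ sum to at most $z_0$. Hence
\begin{align}\label{eq:rec}
r_n\le\rho z_0+\frac6\eta\sum_{j=0}^Jp_jz_{j+1}+12e^{-E'k}.
\end{align}

\medskip
\textit{Step 4: Iteration.} Let
\begin{align*}
y_n=\frac{36}{1-\rho}\,e^{-E'k}+e^{-\tau(n-n_0)}.
\end{align*}
I show by induction that $r_n\le y_n$ for all $n\le N$. For $n\le n_0$ this holds because $y_n\ge1$. Let $n\in(n_0,N]$. We have $y_i\le e^{\tau(n-i)}y_n$ for $i<n$. So the induction hypothesis and \eqref{eq:dist} give $z_0\le e^{\tau m}y_n$ and $z_{j+1}\le e^{\eta^2m2^j}y_n$. By \eqref{eq:rec}, \eqref{eq:m} and the choice of $\tau$,
\begin{align*}
r_n\le\Big(\rho+\frac{1-\rho}3\Big)y_n+\frac{1-\rho}3\,y_n+\frac{1-\rho}3\,y_n=y_n.
\end{align*}
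In particular $r_N\le(1+\frac{36}{1-\rho})e^{-E'k}$. This is at most $e^{-Ek}$ for all $k$ above a suitable $k_0\ge2m/\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 2}]
Fix $E\in(0,E^*)$, and take $\epsilon$, $A$ and $k_0$ from Lemma 5. For large $N$, let $k=K(N-AK(N))\le K(N)$. Because the capacity structure is gradual, $N-AK(N)=(1-o(1))N$ and $k/K(N)\to1$. Every $i\in[N-Ak,N]$ satisfies $i\ge N-AK(N)$. Hence $K(i)\ge k$, and $r_i\le\epsilon$ for large $N$ by Lemma 2. Lemmas 5 and 1 now give $\Delta_N\le be^{-Ek}$, so $\liminf e_N\ge E$. Letting $E$ increase to $E^*$ proves the first claim. Part (a) then follows from Theorem 1(b), and part (b) from Theorem 1(a).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 1}]
(a) By Theorem 2, the lower limit along any infinite set is at least $E^*$. Fix $\epsilon\in(0,1)$ and take $\eta\in(0,1)$ as in Definition 1. Infinitely many $n$ satisfy $e_n\le E^*+\epsilon$. Take a large such $n$ and any $m\in[(1-\eta)n,n]$. Every test for $m$ is a test for $n$, so $r_m\ge r_n$, and $\Delta_m\ge\Delta_n/b^2$ by Lemma 1. As $K(m)\ge(1-\epsilon)K(n)$, we get $e_m\le(E^*+\epsilon)/(1-\epsilon)+o(1)$. A set of density one meets $[(1-\eta)n,n]$ for all large $n$. Letting $\epsilon\to0$ completes the proof.

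(b) Let $k_j=K(2^{j+1})$. Choose integers $m_j\to\infty$ so slowly that $m_j\le K(2^{j-1})$ and $m_jk_j=o(2^j)$. For each large $j$, reserve $k_j$ disjoint groups of $m_j$ agents in $[2^{j-1},2^j)$. The unreserved agents form a set of density one.

Fix an equilibrium of the game in which everyone can observe all predecessors. Let the members of each group observe only within their group, and use the first $m_j$ strategies of this equilibrium. This is feasible because $m_j\le K(2^{j-1})$. Given $\theta$, the actions of the last members of the $k_j$ groups are i.i.d. By Lemmas 1 and 2, each is wrong with probability $\beta_\theta+o(1)$ as $j\to\infty$.

Let an unreserved agent $n\in[2^j,2^{j+1})$ with a moderate signal observe $K(n)\le k_j$ of these last members, and take action $1$ exactly when its share exceeds $t^*$. In all remaining cases, let agents follow their own signals. The profile is admissible. For unreserved agents, Chernoff's bound gives $\Delta_n\le e^{-(C^*-o(1))K(n)}$. Theorem 1(a) gives the matching lower bound.
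\end{proof}

\begin{proof}[\textbf{Proof of Proposition 2}]
The lower bound is Theorem 1(a). For the upper bound, apply Lemma 5 with a positive $E''\in(E,E^*)$, and let $A'=A+2$. If $n\ge A'k$, every $i\in[n-Ak,n]$ exceeds $k$. So $K(i)=k$, and by Lemma 2, $r_i\le2/(d\sqrt k)\le\epsilon$ for large $k$. Hence $\Delta_n\le be^{-E''k}\le e^{-Ek}$ for large $k$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 3}]
I use the notation of the proof of Lemma 2. Here $\delta_n=0$, so an observer almost surely takes the action $\hat a_n$. If $\pi_n<c$, then $\hat a_n=0$ for every moderate signal. Every history has positive probability in both states. So at each history with $\pi_n<c$,
\begin{align*}
\PP_\theta(a_n=1|H_n)=p_\theta^n,\qquad\text{where }p_\theta^n=\PP_\theta(n\text{ does not observe and }a_n=1).
\end{align*}
We have $p_\theta^n\in[\beta_0,1-\beta_1]$, and by Lemmas 1 and 2, $p_0^n\to\beta_0$ and $p_1^n\to\alpha_1$. Write $p_\theta^n(1)=p_\theta^n$ and $p_\theta^n(0)=1-p_\theta^n$.

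Let $\hat t\in(\beta_0,\alpha_1)$ satisfy $D(\hat t\|\beta_0)=D(\hat t\|\alpha_1)$, and fix $t\in(\beta_0,\hat t)$. Let $x_1,x_2,\dots$ be i.i.d.\ Bernoulli$(t)$ variables, with law $R$. The variables $\zeta_i=\log(p_1^i(x_i)/p_0^i(x_i))$ are independent and confined to a common interval, of length $w$ say. Their means converge to $D(t\|\beta_0)-D(t\|\alpha_1)<0$, so they are at most some $-\delta<0$ from some index $N_0$ on. For $N\ge N_0$ and $g>0$, Hoeffding's inequality gives
\begin{align*}
R\Big(\sum_{i=N}^{N+j-1}\zeta_i\ge g\text{ for some }j\ge1\Big)\le\sum_{j\ge1}e^{-(4g\delta+2\delta^2j)/w^2}.
\end{align*}
Fix $g$ so that the right side is at most $\frac12$.

Since $\EE[\pi_n|\theta=0]=2M_n\to0$, there are $N\ge N_0$ and a history $h$ of $N-1$ actions at which the log-odds of $\pi_N$ are below $\log\frac c{1-c}-g$. Consider the histories $h_n=(h,x_N,\dots,x_{n-1})$. With $R$-probability at least $\frac12$, all partial sums of $\zeta_N,\zeta_{N+1},\dots$ stay below $g$. On this event, induction on $n$ shows that $\pi_n<c$ at $h_n$ and that $\PP_\theta(h_n)=\PP_\theta(h)\prod_{i=N}^{n-1}p_\theta^i(x_i)$ for all $n\ge N$. By the law of large numbers, almost surely on this event,
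\begin{align*}
\frac1n\log\frac{R(x_N,\dots,x_{n-1})}{\min\{\PP_0(h_n),\PP_1(h_n)\}}\to\max\{D(t\|\beta_0),D(t\|\alpha_1)\}=D(t\|\alpha_1).
\end{align*}
Hence the sum of $\min\{\PP_0,\PP_1\}$ over all histories of length $n-1$ is at least $e^{-n(D(t\|\alpha_1)+o(1))}$. By \eqref{eq:min}, applied to the whole history, $\limsup e_n\le D(t\|\alpha_1)$. Letting $t$ increase to $\hat t$ gives the bound $C(\beta_0,\alpha_1)$, and exchanging the states gives $C(\beta_1,\alpha_0)$.

Finally, $C(\beta_0,\alpha_1)=D(\hat t\|\beta_0)<D(\alpha_1\|\beta_0)$, and likewise $C(\beta_1,\alpha_0)<D(\alpha_0\|\beta_1)$. Since $\alpha_1<1-\beta_1$, we also have $\hat t<t^*$, so $C(\beta_0,\alpha_1)<C^*$. This proves the strict inequality.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADLO} Acemoglu, D., Dahleh, M., Lobel, I., and Ozdaglar, A. Bayesian learning in social networks. \textit{Review of Economic Studies} 78 (2011).
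\bibitem{AP} Anti\'c, N., and Pei, H. Informative imitation. arXiv:2610.25539 (2026).
\bibitem{Banerjee} Banerjee, A. A simple model of herd behavior. \textit{Quarterly Journal of Economics} 107 (1992).
\bibitem{BF} Banerjee, A., and Fudenberg, D. Word-of-mouth learning. \textit{Games and Economic Behavior} 46 (2004).
\bibitem{BHW} Bikhchandani, S., Hirshleifer, D., and Welch, I. A theory of fads, fashion, custom, and cultural change as informational cascades. \textit{Journal of Political Economy} 100 (1992).
\bibitem{Brandl} Brandl, F. The social learning barrier. arXiv:2504.12136 (2025).
\bibitem{Chernoff} Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \textit{Annals of Mathematical Statistics} 23 (1952).
\bibitem{DH} Dasaratha, K., and He, K. Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116 (2019).
\bibitem{HMT} Hann-Caruthers, W., Martynov, V., and Tamuz, O. The speed of sequential asymptotic learning. \textit{Journal of Economic Theory} 173 (2018).
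\bibitem{HMST} Harel, M., Mossel, E., Strack, P., and Tamuz, O. Rational groupthink. \textit{Quarterly Journal of Economics} 136 (2021).
\bibitem{Hoeffding} Hoeffding, W. Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association} 58 (1963).
\bibitem{HST} Huang, W., Strack, P., and Tamuz, O. Learning in repeated interactions on networks. \textit{Econometrica} 92 (2024).
\bibitem{KM} Kultti, K., and Miettinen, P. Herding with costly observation. \textit{B.E. Journal of Theoretical Economics} 7 (2007).
\bibitem{Liu} Liu, S. L. Faster than autarky. arXiv:2612.00118 (2026).
\bibitem{RV} Rosenberg, D., and Vieille, N. On the efficiency of social learning. \textit{Econometrica} 87 (2019).
\bibitem{Sgroi} Sgroi, D. Optimizing information in the herd: Guinea pigs, profits, and welfare. \textit{Games and Economic Behavior} 39 (2002).
\bibitem{SS} Smith, L., and S{\o}rensen, P. Pathological outcomes of observational learning. \textit{Econometrica} 68 (2000).
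\bibitem{Song} Song, Y. Social learning with endogenous network formation. arXiv:1504.05222 (2015). Published as: Social learning with endogenous observation. \textit{Journal of Economic Theory} 166 (2016), 324--333. Theorem numbers refer to the arXiv version.
\end{thebibliography}

\end{document}
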